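# Learnability of Competitive Threshold Models by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When several cascades compete in a social network, one would like to learn from past diffusions which cascade each node will adopt. Wang and Tong showed that this task is PAC learnable under the competitive linear threshold model, by simulating the diffusion with a neural network and bounding the VC dimension of that network. We give a proof in which the simulation and its analysis are replaced by a count of the possible models. It yields their sample complexity for any number of cascades, and their VC bound with no logarithmic factors. A second count, based on Helly's theorem, shows that linear programming learns the model in polynomial time from a number of samples that does not depend on the precision of the parameters.

## 1 Introduction

Products, opinions and rumors often spread through the same population at once. In a competitive threshold model, a node adopts a cascade when the influence of its neighbors is large enough, and the strongest cascade wins if several qualify. Weights and thresholds are rarely known, so it is natural to ask how many observed diffusions are needed to predict the next one. This paper gives a short proof of the known answer.

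**Motivation and related works.** Narasimhan et al. [2015] studied the single-cascade model through neural networks and gave polynomial-time learners for fully observed diffusions. Wang and Tong [2022] treated $S$ cascades on a graph with $N$ nodes and $M$ edges, where $S$ is a power of two and the parameters have $Q$ decimal places. Their main theorem gives the sample complexity

$$O\!\left(\frac{\nu\log(1/\epsilon)+\log(NS/\delta)}{\epsilon}\right),\qquad \nu=\tilde O\big(SQ(N+M)\big),$$

where $\nu$ is the VC dimension of one output coordinate. The work lies in bounding $\nu$. They build a network that stores cascade identities in low-order digits, runs a tournament and decodes the winner. They then apply a VC bound for piecewise polynomial networks, followed by a lemma that removes the dependence on the number of steps. We use none of these ingredients, and keep only their final appeal to the classical VC theorem.

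Our tools are not new. The bound for finite classes is Occam's razor [Blumer et al., 1987]. Its use for finite-precision parameters is standard [Shalev-Shwartz and Ben-David, 2014], and Joshi et al. [2025] point out that it is unaffected by iterating a map. Our linear program is essentially that of Wang and Tong, with a margin variable and a rule for selecting one solution. We analyze it by sample compression [Littlestone and Warmuth, 1986], using Helly's theorem as Calafiore and Campi [2005] do for sampled convex programs. The closest work on observed trajectories is that of Hanneke et al. [2026], who use compression to obtain optimal rates for autoregressive linear thresholds.

**Contribution.** The paper contains one simplification and two extensions.

- **A counting proof.** We obtain the theorem of Wang and Tong for every $S$, with $\nu\le 4SQ(N+M)$ (Theorem 1). The only step specific to the model is Lemma 1, whose proof has three sentences.
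- **Efficient learning.** For arbitrary real parameters, a polynomial-time learner needs $O\big((S(N+M)\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ samples (Theorem 2). This proof uses no VC theory.
- **Real parameters.** The VC dimension remains $\tilde O(S(N+M))$ at unlimited precision (Remark 1). Neither theorem depends on this fact.

Complete proofs are in the supplementary materials following the references.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

Let $G$ be a directed graph with nodes $v_1,\dots,v_N$ and $M$ edges, and let $N(v_i)$ be the set of in-neighbors of $v_i$. For each cascade $s\in[S]$, a competitive linear threshold (CLT) model has node thresholds $\theta_i^s\in[0,1]$ and edge weights $w_{j,i}^s\in[0,1]$, with $\sum_{v_j\in N(v_i)}w_{j,i}^s\le1$. We collect these in a vector $p$ of dimension

$$d:=S(N+M),$$

and write $P\subseteq[0,1]^d$ for the polytope of admissible vectors.

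An *initial status* $x$ consists of disjoint seed sets $\psi_0^1,\dots,\psi_0^S$. Write $\psi_t^s$ for the set of $s$-active nodes after step $t$, and put

$$\zeta_i^s(t):=\sum_{v_j\in N(v_i)\cap\psi_{t-1}^s}w_{j,i}^s .$$

Active nodes never change. In each step $t=1,\dots,N$, every inactive node $v_i$ goes through two phases.

- **Phase 1.** Cascade $s$ is *eligible* at $v_i$ if $\zeta_i^s(t)\ge\theta_i^s$.
- **Phase 2.** If some cascade is eligible, then $v_i$ becomes $s^*$-active for the eligible $s^*$ with the largest sum, called the *winner*. Ties go to the smallest index.

**Definition 1.** The *trajectory* of $p$ on $x$ lists the outcomes of both phases in all steps. The *influence function* $F_p$ sends $x$ to the matrix in $\{0,1\}^{N\times S}$ whose $(i,s)$ entry indicates whether $v_i\in\psi_N^s$.

### 2.2 Learning settings

Fix an unknown model $p^*$ and a distribution $\mathcal D$ on initial statuses, and let $F=F_{p^*}$. The learner receives $K$ samples, each consisting of an independent draw $x^k\sim\mathcal D$ and the trajectory of $p^*$ on $x^k$. A hypothesis $\hat F$ is *consistent* if $\hat F(x^k)=F(x^k)$ for all $k$. Its generalization error is

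$$L(\hat F):=\frac1{2NS}\sum_{i,s}\Pr_{x\sim\mathcal D}\big[\hat F(x)_{i,s}\ne F(x)_{i,s}\big].$$

This is at most $\operatorname{err}(\hat F):=\Pr_{x\sim\mathcal D}[\hat F(x)\ne F(x)]$, the probability of a mistake anywhere in the network. Throughout, $\epsilon,\delta\in(0,1/2)$.

As in the hypothesis space and linear program of Wang and Tong, weights are indexed by the edges of $G$. Section 4 covers an unknown edge set.

## 3 Learnability analysis

Theorem 1 uses the precision assumption of Wang and Tong. Their assumption that $S$ is a power of two is never needed.

**Assumption 1.** Every weight and threshold has at most $Q$ decimal places, where $Q$ is a positive integer.

A hypothesis with large error is unlikely to survive many samples on which it does not depend. It is therefore enough to show that the learner chooses among few candidates. We do this first by counting parameter vectors, and then, for the linear program, by counting subsets of the samples.

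### 3.1 Realizable hypothesis space

The networks of Wang and Tong are designed to compute influence functions. Learnability and VC dimension depend only on the functions computed, so we work with these directly.

**Definition 2 (Hypothesis space).** Let $\mathcal F$ be the set of all $F_p$ with $p\in P$ satisfying Assumption 1, and let $\mathcal F_{i,s}:=\{x\mapsto f(x)_{i,s}: f\in\mathcal F\}$. Define $\mathcal F^{\mathbb R}$ and $\mathcal F^{\mathbb R}_{i,s}$ in the same way, allowing all $p\in P$.

The target belongs to the hypothesis space by definition. One parameter vector governs every step of the diffusion, which gives the following bound.

**Lemma 1.** *We have $|\mathcal F|\le2^{4Qd}$, and hence $\nu:=\max_{i,s}\operatorname{VC}(\mathcal F_{i,s})\le4SQ(N+M)$.*

### 3.2 Efficient ERM

This subsection is not needed for Theorem 1. Once the sets $\psi_{t-1}^s$ are read from a sample, each $\zeta_i^s(t)$ is a known linear form in $p$. Introduce a margin variable $\gamma$. For each step $t$ and each node $v_i$ that is inactive before that step, require

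$$\begin{aligned}\zeta_i^s(t)&\ge\theta_i^s&&\text{if } s \text{ is recorded as eligible},\\ \zeta_i^s(t)+\gamma&\le\theta_i^s&&\text{otherwise.}\end{aligned}\tag{1}$$

If a winner $s^*$ is recorded, also require

$$\begin{aligned}\zeta_i^{s^*}(t)&\ge\zeta_i^s(t)&&\text{for eligible } s>s^*,\\ \zeta_i^{s^*}(t)&\ge\zeta_i^s(t)+\gamma&&\text{for eligible } s<s^*.\end{aligned}\tag{2}$$

Let $P_k$ be the polytope of pairs $(\gamma,p)\in[0,1]\times P$ that satisfy (1) and (2) for sample $k$. For nonempty $J\subseteq[K]$, let $z(J)$ be the lexicographically largest point of $\bigcap_{k\in J}P_k$, with $\gamma$ as the first coordinate. Our empirical risk minimization (ERM) algorithm computes $(\hat\gamma,\hat p):=z([K])$ and returns $F_{\hat p}$.

**Lemma 2.** *For every $p^*\in P$, the points $z(J)$ exist, and $F_{\hat p}$ is consistent. The vector $\hat p$ is computable in time polynomial in $N,M,S,K$. If $K\ge d+2$, then $z([K])=z(J)$ for some $J$ of size $d+2$.*

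As with the program of Wang and Tong, the solution may have more than $Q$ decimal places, so Lemma 1 need not cover it. The last assertion of Lemma 2 supplies the count we need.

### 3.3 Generalization performance

One union bound serves for both counts.

**Lemma 3.** *Consider $B$ candidate hypotheses, each determined by the samples at its own fixed set of $r\le K$ positions. The probability that some candidate is consistent and has $\operatorname{err}>\epsilon$ is at most $B(1-\epsilon)^{K-r}$.*

Lemma 1 now gives the main theorem. Bound (3) is the case $r=0$ of Lemma 3, and bound (4) is the form stated by Wang and Tong.

**Theorem 1.** *Under Assumption 1, the class $\mathcal F$ is PAC learnable. With probability at least $1-\delta$, every consistent $\hat F\in\mathcal F$ has $L(\hat F)\le\epsilon$, provided that either*

$$K\ge\frac{3SQ(N+M)+\ln(1/\delta)}{\epsilon}\tag{3}$$

*or*

$$K\ge c\,\frac{\nu\ln(1/\epsilon)+\ln(NS/\delta)}{\epsilon}.\tag{4}$$

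*Here $c$ is an absolute constant and $\nu=\max_{i,s}\operatorname{VC}(\mathcal F_{i,s})\le4SQ(N+M)$.*

The case $r=d+2$ gives the guarantee for the efficient learner.

**Theorem 2.** *For every $p^*\in P$, the polynomial-time algorithm of Section 3.2 returns a CLT model with $L(F_{\hat p})\le\operatorname{err}(F_{\hat p})\le\epsilon$ with probability at least $1-\delta$, provided that*

$$K\ge\frac2\epsilon\left(\big(S(N+M)+2\big)\ln\frac2\epsilon+\ln\frac1\delta\right).$$

**Remark 1.** One may prefer to take $\mathcal F^{\mathbb R}$ as the hypothesis space. Bound (4) then holds by the same proof, with $\nu=\max_{i,s}\operatorname{VC}(\mathcal F^{\mathbb R}_{i,s})$. Appendix B shows that this quantity is $O(d\log^2(2d))$ for every $S$. Wang and Tong state a precision-free bound only for $S\le2$.

## 4 Further discussions

Counting also handles an unknown graph with at most $M$ edges. There are at most $(N^2+1)^M$ such graphs. Theorem 1 therefore holds for the union of their classes once $M\log_2(N^2+1)$ is added to the bound on $\nu$ and to the numerator of (3). The linear program can be run on the complete graph, in which case Theorem 2 applies with $N^2$ in place of $M$.

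If $Q$ and $S$ are both constants, a consistent hypothesis inside $\mathcal F$ itself can be found in polynomial time by exhaustive search. The recorded decisions of a node constrain only its own thresholds and incoming weights. Each cascade distributes at most $10^Q$ units of weight among the in-neighbors, leaving at most $\big((10^Q+1)(N+1)^{10^Q}\big)^S$ choices per node.

Theorem 1 uses only final statuses, whereas the linear program needs the outcomes of both phases. We do not know whether Theorem 2 survives when the eligible sets are hidden.

## References

- [Alamo et al., 2013] T. Alamo, R. Tempo, A. Luque and D. R. Ramirez. Randomized methods for design of uncertain systems: Sample complexity and sequential algorithms. arXiv:1304.0678.
- [Blumer et al., 1987] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380.
- [Blumer et al., 1989] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965.
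- [Calafiore and Campi, 2005] G. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46.
- [Hanneke et al., 2026] S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.
- [Joshi et al., 2025] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. In *COLT*. arXiv:2503.07932.
- [Littlestone and Warmuth, 1986] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz.
- [Narasimhan et al., 2015] H. Narasimhan, D. C. Parkes and Y. Singer. Learnability of influence in networks. In *NIPS*, pages 3186–3194.
- [Schrijver, 1986] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley.
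- [Seidel, 1993] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer.
- [Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press.
- [Wang and Tong, 2022] Y. Wang and G. Tong. Learnability of competitive threshold models. In *IJCAI*. arXiv:2205.03750.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Each of the $d$ parameters takes at most $10^Q+1\le2^{4Q}$ values. The parameters determine the influence function, so $|\mathcal F_{i,s}|\le|\mathcal F|\le2^{4Qd}$. Shattering $m$ points requires $2^m$ functions, so $\operatorname{VC}(\mathcal F_{i,s})\le4Qd$. ∎

### A.2 Proof of Lemma 2

*Consistency.* The samples record finitely many strict inequalities, all satisfied by $p^*$. So $(\gamma,p^*)$ lies in every $P_k$ for small $\gamma>0$. By compactness every $z(J)$ exists, and $\hat\gamma>0$.

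Suppose the trajectory of $\hat p$ on $x^k$ agrees with sample $k$ before step $t$. Then the forms in (1) and (2) are its actual sums at step $t$. Since $\hat\gamma>0$, (1) forces the recorded eligible sets and (2) forces the recorded winners. By induction the trajectories coincide.

*Running time.* There are $O(KN^2S+d)$ constraints, with coefficients in $\{0,\pm1\}$. Maximize the $d+1$ coordinates in turn, fixing each at its optimum. The fixed values are coordinates of the vertex $z([K])$, so they have polynomial bit length. Each of these linear programs is therefore solvable in polynomial time [Schrijver, 1986].

*Few samples determine the output.* Helly's theorem states that if finitely many convex sets in $\mathbb R^n$ have no common point, then some $n+1$ or fewer of them have no common point. The sets

$$\{z\in P_k: z>_{\rm lex}z([K])\}\subseteq\mathbb R^{d+1},\qquad k\in[K],$$

are convex and have no common point. Hence the same holds for those indexed by some $J$ with $|J|\le d+2$. It follows that $z(J')=z([K])$ whenever $J\subseteq J'\subseteq[K]$, and we may take $|J'|=d+2$. ∎

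### A.3 Proof of Lemma 3

Fix a candidate and condition on the $r$ samples that determine it. If it has $\operatorname{err}>\epsilon$, it agrees with $F$ on the other $K-r$ independent inputs with probability at most $(1-\epsilon)^{K-r}$. Sum over the candidates. ∎

### A.4 Proof of Theorem 1

Under (3), apply Lemma 3 to the members of $\mathcal F$, with $r=0$. By Lemma 1, the failure probability is at most $2^{4Qd}e^{-\epsilon K}\le e^{3Qd-\epsilon K}\le\delta$.

For the form (4) we use the same textbook result as Wang and Tong.

> **VC theorem** [Blumer et al., 1989]. There is an absolute constant $c$ with the following property. Let $\mathcal H$ be a class of binary functions on a finite set, with VC dimension at most $\nu$, and let $\epsilon,\eta\in(0,1/2)$. Given at least $c(\nu\ln(1/\epsilon)+\ln(1/\eta))/\epsilon$ i.i.d. examples labeled by a member of $\mathcal H$, with probability at least $1-\eta$ every member that agrees with all the examples has error at most $\epsilon$.

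Apply it to each of the $NS$ classes $\mathcal F_{i,s}$ with $\eta=\delta/(NS)$. With probability at least $1-\delta$, every coordinate of every consistent $\hat F\in\mathcal F$ has error at most $\epsilon$, so $L(\hat F)\le\epsilon$. The bound on $\nu$ is Lemma 1. ∎

### A.5 Proof of Theorem 2

Let $r=d+2$. The assumed bound gives $K\ge r$. For each $J\subseteq[K]$ of size $r$, take as a candidate the influence function whose parameters are those in $z(J)$. By Lemma 2, $F_{\hat p}$ is a consistent candidate. By Lemma 3, the failure probability is at most

$$\binom Kr(1-\epsilon)^{K-r}\le\Big(\frac2\epsilon\Big)^r\Big(1-\frac\epsilon2\Big)^K\le\Big(\frac2\epsilon\Big)^re^{-\epsilon K/2}\le\delta.$$

The first inequality holds because $\binom Kr(\epsilon/2)^r(1-\epsilon)^{K-r}$ is one term in the expansion of $\big(\epsilon/2+(1-\epsilon)\big)^K$. Estimates of this kind appear in [Alamo et al., 2013]. ∎

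## B Remark 1

We prove that $\operatorname{VC}(\mathcal F^{\mathbb R}_{i,s})=O(d\log^2(2d))$. Because a node is activated only once, a wrong prediction about it can be corrected with few bits. Backwards analysis [Seidel, 1993] shows that few corrections are needed when the inputs are processed in random order.

**Gates.** Fix inputs $x^1,\dots,x^m$ and a vector $p\in P$. We describe each of the $m$ runs by the values of $N(S+1)\le2d$ gates.

- For each node $v_j$ and cascade $a$, a *threshold gate* has as its value the first $t\in[N]$ with $\zeta_j^a(t)\ge\theta_j^a$, or $\infty$ if there is none. The sums are evaluated even if $v_j$ is already active. This gate involves $|N(v_j)|+1$ parameters.
- For each node $v_j$, a *choice gate* has as its value the winner at $v_j$, or $0$ if $v_j$ is a seed or is never activated. This gate involves $S|N(v_j)|$ parameters.

Each gate has at most $2d$ possible values. A non-seed node is activated at the minimum of its threshold-gate values, if that is finite, and the eligible cascades are those attaining the minimum.

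Give each gate $g$ a private copy of its $d_g$ parameters and a private margin $\gamma$, all in $[0,1]$. Then

$$\sum_g(d_g+2)=2SM+3SN+2N\le5d.$$

Each run imposes linear constraints on these copies. A threshold gate with value $\tau$ requires $\zeta_j^a(t)+\gamma\le\theta_j^a$ for all $t\in[N]$ with $t<\tau$, and $\zeta_j^a(\tau)\ge\theta_j^a$ if $\tau$ is finite. A choice gate requires (2) at the activation step, if there is one.

For $J\subseteq[m]$, let $z_g(J)$ be the lexicographically largest point of $[0,1]^{d_g+1}$, margin first, that satisfies the constraints on $g$ from the runs in $J$. Its margin is positive, since the true parameters are feasible with a small positive margin.

**Few corrections.** Order the runs. Call $(g,k)$ a *miss* if $z_g(J)$ violates a constraint on $g$ from run $k$, where $J$ is the set of runs preceding $k$.

By the Helly argument in A.2, every set $I$ of runs has a subset $I_0$ of size at most $d_g+2$ such that $z_g(I\setminus\{k\})=z_g(I)$ for all $k\in I\setminus I_0$. Take a uniformly random order, and condition on the set $I$ of its first $\ell$ runs. The last of these is uniform in $I$, and it can be a miss for $g$ only if it lies in $I_0$. The expected number of misses is therefore at most

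$$\sum_g\sum_{\ell=1}^m\frac{d_g+2}{\ell}\le5d(1+\ln m).$$

By Markov's inequality, at least half of the orders have at most $b:=10d(1+\ln m)$ misses.

**Reconstruction.** Given the inputs and the order, the set of misses together with their true gate values determines all the runs. Indeed, suppose the runs in the set $J$ preceding $k$ have been recovered, including their gate values. Then every $z_g(J)$ is known.

Recover run $k$ one step at a time. At step $t$, first decide which threshold gates have value $t$. This identifies the newly activated nodes and their eligible sets. Then decide the winners at those nodes. For a missed gate, read each decision from its listed value. For any other gate, apply the model's rule with the parameters in $z_g(J)$ to the statuses and eligible sets already recovered. The decision is correct because $z_g(J)$ satisfies the constraints of run $k$ with positive margin.

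**Counting.** Suppose $\mathcal F^{\mathbb R}_{i,s}$ shatters the inputs, and choose one $p$ for each of the $2^m$ labelings. By averaging, a single order has at most $b$ misses for at least $2^{m-1}$ of these vectors. By reconstruction, their sets of triples (gate, run, value) are distinct. There are at most $4md^2$ possible triples, so

$$2^{m-1}\le(1+4md^2)^{10d(1+\ln m)}.$$

If $m\ge d$, this gives $m=O(d\log^2(2m))$, and hence $m=O(d\log^2(2d))$. If $m<d$, the bound is immediate. ∎
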